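\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\knl}{\mathfrak{K}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Kernel Regression in Continuous Time with Error Constants
Independent of the Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper sharpens the error bound of Powell et al.\ for regression along a
trajectory in a reproducing kernel Hilbert space. With $N$ kernel centers, their
bound multiplies the projection error by a factor whose long-time limit is at
least $N$. For a general kernel and state space, we show that centers can be
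chosen on the trajectory so that this factor is $2\rho$, where $\rho$ is
determined by the leverage function of the occupation measure. Persistency of
excitation is not assumed. The number $\rho$ is independent of $N$ for Sobolev
kernels and a class of fractal and multifractal measures, and for periodic kernels
of mixed smoothness. On Ahlfors regular sets in this class we obtain the optimal
rate of convergence in the native norm. A counterexample shows that a bounded
factor is impossible for some kernels. Finally, for Sobolev kernels and general
flows, including the Lorenz system, a bounded factor is attained for arbitrarily
large $N$ once the data are suitably weighted. The main tool is a partition
theorem of Kadison--Singer type for pairs of matrices.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In estimation and control, an unknown function is often observed along a single
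trajectory of a dynamical system. Reproducing kernel Hilbert spaces, or native
spaces, suit this situation because their basis functions can be placed wherever
the trajectory goes. They have been used for adaptive estimation \cite{guo} and for
learning from ergodic data \cite{kvr}. Powell, Guo, Paruchuri, Burns, Estes and
Kurdila \cite{powell} studied the deterministic regression problem in continuous
time. They bounded its error under a persistency of excitation (PE) condition.

Their bound describes a fixed space of approximants as time increases. To make the
error small one must also enlarge that space, and the bound then deteriorates. We
show that for well-chosen centers the estimate itself does not deteriorate, even on
many sets that have no smooth structure.

\subsection{Problem Description}
Let $X$ be a complete metric space. Let $\sH$ be the real native space of a
continuous kernel $\knl$ on $X$ with $0<\knl(x,x)\le\bar\knl^2$. A function
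$G\in\sH$ is observed without noise along a continuous trajectory
$\phi:[0,\infty)\to X$. Given a finite dimensional subspace $\sV\subset\sH$ and
$\gamma>0$, the regression estimate is
\[
\hat g_\sV(t,\cdot):=\operatorname*{argmin}_{g\in\sV}
\left\{\int_0^t|G(\phi(\tau))-g(\phi(\tau))|^2\,\nu(d\tau)+\gamma\|g\|^2\right\}.
\]
The measure $\nu$ is Lebesgue measure unless stated otherwise. Put
$\knl_x:=\knl(x,\cdot)$ and
\[
T_\phi(s,t):=\int_s^t\knl_{\phi(\tau)}\otimes\knl_{\phi(\tau)}\,\nu(d\tau).
\]
The subspace $\sV$ is PE if there are $\gamma_1,\Delta>0$ such that
$\langle T_\phi(t,t+\Delta)v,v\rangle\ge\gamma_1\|v\|^2$ for all $v\in\sV$ and
$t\ge0$. In that case the main result of \cite{powell} states that, for
$t=m\Delta$,
\begin{equation}\label{eq:old}
\begin{gathered}
\|\hat g_\sV(t,\cdot)-\Pi_\sV G\|\le\Lambda\,\|(I-\Pi_\sV)G\|
+\frac{\gamma}{\gamma_1m+\gamma}\|\Pi_\sV G\|,\\
\Lambda:=\frac{\bar\knl^2m\Delta}{\gamma_1m+\gamma},
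\end{gathered}
\end{equation}
where $\Pi_\sV$ is the orthogonal projection onto $\sV$.

Two features limit this result. First, if $\dim\sV=N$, taking traces in the PE
condition gives $N\gamma_1\le\bar\knl^2\Delta$. The limit of $\Lambda$ as
$m\to\infty$ is therefore at least $N$, however $\sV$ is chosen. Second, the PE
condition is restrictive. We will see that no subspace of dimension two or more is
PE along a trajectory that fills the Lorenz attractor.

\subsection{Summary of New Results}
The first result, Theorem \ref{th:main}, replaces Equation \ref{eq:old} by
\begin{equation}\label{eq:new}
\|\hat g_N(t,\cdot)-\Pi_NG\|\le 2\rho\,\|(I-\Pi_N)G\|
+\frac{\gamma}{\lambda t/(2\rho)+\gamma}\|\Pi_NG\|
\end{equation}
for a space spanned by $N$ kernel functions centered on the trajectory. The level
$\lambda>0$ is arbitrary and governs the size of $N$. The number $\rho$ is defined
by Equation \ref{eq:balance} and is always finite. The estimator is the same as in
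\cite{powell}, and only the choice of centers differs. The centers are provided by
Theorem \ref{th:select}, which shows that one set of points can satisfy a direct
and an inverse inequality at matching scales. It makes no geometric assumptions.

The second result is that $\rho$ is independent of $N$ in a range of cases
(Theorem \ref{th:sobolev} and Section \ref{sec:periodic}). For example, let
$\sH=H^{\sigma+d/2}(\RR^d)$, and let the occupation measure of the trajectory be
Ahlfors regular of dimension $\alpha>0$, with $\sigma<1$ or $\alpha>d-1$. Then the
limit of $\Lambda$ is at least $cN^{1+2\sigma/\alpha}$, while $2\rho$ is a
constant. For smooth $G$, the long-time error in $\sH$ has the optimal order
$N^{-1/2-\sigma/\alpha}$. When $\alpha>d-1$, the separation rule of \cite{powell}
already produces suitable centers (Theorem \ref{th:nets}). Theorem \ref{th:lower}
shows that a bounded factor cannot hold for all kernels.

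The third result, Theorem \ref{th:flows}, treats Sobolev kernels and flows whose
occupation measure has no assumed regularity. If the data carry a weight between
$0$ and $1$, then Equation \ref{eq:new} holds for arbitrarily large $N$ with a
constant that depends neither on $N$ nor on the flow. The decay in time has the
best possible order.

\subsection{Notation, Symbols, and Background}
Norms and inner products of functions are those of $\sH$ unless a subscript is
shown. The symbols $\preceq$ and $\succ$ compare self-adjoint operators as
quadratic forms. Given centers $\xi_1,\dots,\xi_N$, we put
$\sH_N:=\operatorname{span}\{\knl_{\xi_i}\}$, and we write $\Pi_N$ and $\hat g_N$
for the corresponding projection and estimate. The space $\sH_N^\perp$ consists of
the functions that vanish at the centers.

Let $\mu$ be a finite, nonzero Borel measure with compact support $S$. The operator
\[
T_\mu:=\int\knl_x\otimes\knl_x\,\mu(dx)
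\]
is positive and trace class, and $\langle T_\mu f,f\rangle=\|f\|_{L^2(\mu)}^2$. Its
eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. For $\lambda>0$, the leverage
function \cite{rcr,pbv} and the effective dimension are
\begin{align}
\ell_\lambda(x)&:=\langle(T_\mu+\lambda I)^{-1}\knl_x,\knl_x\rangle
=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_{L^2(\mu)}^2+\lambda\|f\|^2},\label{eq:lev}\\
\calN(\lambda)&:=\int\ell_\lambda\,d\mu=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.
\notag
\end{align}
The function $\ell_\lambda(x)$ is positive and jointly continuous in $(\lambda,x)$.

A precompact trajectory has \emph{occupation measure} $\mu$ if
$t^{-1}\int_0^tf(\phi(\tau))\,d\tau\to\int f\,d\mu$ for every continuous $f$. In
that case $t^{-1}T_\phi(0,t)\to T_\mu$ in trace norm. Indeed, on the closure of the
orbit a partition of unity approximates $x\mapsto\knl_x\otimes\knl_x$ uniformly by
finite sums of fixed operators times continuous scalar functions. In the same way,
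the limit is $T_{w\mu}$ when $\nu(d\tau)=w(\phi(\tau))\,d\tau$ with $w\ge0$
continuous.

\section{Regression in Continuous Time}
We first identify the two quantities that control the error on a given subspace.
The argument is familiar from projected Tikhonov regularization \cite{pv,rcr}.

\begin{theorem}\label{th:basic}
Let $\nu$ be any locally finite measure. Let $A$ be the compression of
$T_\phi(0,t)$ to a finite dimensional subspace $\sV\ne\{0\}$, and let $a_t$ be its
smallest eigenvalue. Let $b_t$ be the norm of the compression of $T_\phi(0,t)$ to
$\sV^\perp$. Then
\[
\|\hat g_\sV(t,\cdot)-\Pi_\sV G\|\le L_t\|(I-\Pi_\sV)G\|
+\frac{\gamma}{a_t+\gamma}\|\Pi_\sV G\|,
\]
where
\[
L_t:=\max_{s\in\operatorname{spec}A}\frac{\sqrt{s\,b_t}}{s+\gamma}
\le\sqrt{\frac{b_t}{a_t+\gamma}}.
\]
\end{theorem}
\begin{proof}
Define $E:\sH\to L^2([0,t],\nu)$ by $Ef=f\circ\phi$, so that $T_\phi(0,t)=E^*E$.
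The normal equations give $\hat g_\sV=(A+\gamma I)^{-1}\Pi_\sV E^*EG$. Hence
\[
\hat g_\sV-\Pi_\sV G=WE(I-\Pi_\sV)G-\gamma(A+\gamma I)^{-1}\Pi_\sV G,
\]
with $W:=(A+\gamma I)^{-1}\Pi_\sV E^*$. The bound follows from
$WW^*=A(A+\gamma I)^{-2}$ and $\|E(I-\Pi_\sV)\|^2=b_t$.
\end{proof}

\noindent\underline{Observations:}
\begin{enumerate}
\item Under the hypotheses of Equation \ref{eq:old} we have $a_t\ge\gamma_1m$, and
$s+b_t\le\operatorname{Tr}T_\phi(0,t)\le\bar\knl^2m\Delta$ for each eigenvalue $s$
of $A$. Thus $L_t\le\min\{\Lambda/2,\sqrt\Lambda\}$, and Theorem \ref{th:basic}
contains Equation \ref{eq:old}.
\item If the trajectory has occupation measure $\mu$ and $\dim\sV=N$, the minimax
principle gives $\lim_{t\to\infty}a_t/t\le\lambda_N$. In particular
\begin{equation}\label{eq:oldlower}
\lim_{m\to\infty}\Lambda\ge\bar\knl^2/\lambda_N .
\end{equation}
\item Adding centers decreases both $a_t$ and $b_t$. To bound $b_t/a_t$ we need a
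single set of centers that is dense enough for $b_t$ to be small and sparse enough
for $a_t$ to be large.
\end{enumerate}

\section{Balanced Excitation in Native Spaces}
\subsection{A Balance Condition}
Let $\rho>1$ and $\lambda>0$. We call $\mu$ \emph{$\rho$-balanced at level
$\lambda$} if
\begin{equation}\label{eq:balance}
\ell_\lambda(x)>\frac8\rho\,\ell_{\lambda/\rho}(x)+80\,\ell_{\rho\lambda}(x)
\qquad\text{for all }x\in S.
\end{equation}
This compares three values of the leverage function at the same point. It places
no restriction on how that function varies over $S$.

Every $\mu$ is $\rho$-balanced at a given level once $\rho$ is large. To see this,
note that $\ell_{\rho\lambda}\le\bar\knl^2/(\rho\lambda)$. For $x\in S$, the
quantity
$\rho^{-1}\ell_{\lambda/\rho}(x)=\langle(\rho T_\mu+\lambda I)^{-1}\knl_x,\knl_x\rangle$
decreases to zero as $\rho\to\infty$, because $\knl_x\perp\ker T_\mu$. The
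convergence is uniform on $S$ by Dini's theorem.

\subsection{Selection of the Centers}
\begin{theorem}\label{th:select}
Suppose that $\mu$ is $\rho$-balanced at level $\lambda$, and that $S$ lies in the
closure of a set $\Gamma\subset X$. Then there are centers
$\xi_1,\dots,\xi_N\in\Gamma$ with $\dim\sH_N=N$ such that
\begin{align}
\|v\|_{L^2(\mu)}^2&\ge(\lambda/\rho)\|v\|^2&&\text{for all }v\in\sH_N,
\label{eq:inverse}\\
\|f\|_{L^2(\mu)}^2&\le\rho\lambda\|f\|^2&&\text{for all }f\in\sH_N^\perp.
\label{eq:direct}
\end{align}
Moreover $\calN(\lambda)/42-1\le N\le(1+\rho)\calN(\lambda)$, and
$\lambda_{N+1}/\rho\le\lambda\le\rho\lambda_N$ if $N\ge1$.
\end{theorem}

The proof uses the following fact, which is proved as Theorem \ref{th:partition} in
the Appendix. Let $A$ and $B$ be real positive definite $n\times n$ matrices, and
put
\begin{equation}\label{eq:abd}
a_j:=(A^{-1})_{jj},\qquad b_j:=(B^{-1})_{jj},\qquad\delta_j:=a_j-1/A_{jj}\ge0.
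\end{equation}
If $a_j+b_j+2\sqrt{b_j\delta_j}<1$ for every $j$, then the indices can be
partitioned into sets $\sI$ and $\sJ$ whose principal submatrices satisfy
$A_{\sI\sI}\succ I$ and $B_{\sJ\sJ}\succ I$.

\begin{proof}
The eigenvalue bounds follow from Equations \ref{eq:inverse} and \ref{eq:direct} by
the minimax principle. The bound $\lambda_N\ge\lambda/\rho$ gives
$\calN(\lambda)\ge N/(1+\rho)$. It remains to prove the two inequalities and the
lower bound on $N$.

\emph{Step 1: two matrices.} Suppose first that $\mu$ has masses $m_j>0$ at
finitely many points $x_1,\dots,x_n\in\Gamma$. Write $T=T_\mu$, and define
$E:\sH\to\RR^n$ by $(Ef)_j=\sqrt{m_j}f(x_j)$, so that $T=E^*E$. The matrices
\[
U_s:=E(T+sI)^{-1}E^*=EE^*(EE^*+sI)^{-1},\qquad s>0,
\]
commute, lie between $0$ and $I$, and have diagonal entries $m_j\ell_s(x_j)$.

The numbers $u_j:=(U_\lambda)_{jj}$ lie in $(0,1)$ and sum to $\calN(\lambda)$. We
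can therefore form at least $\calN(\lambda)/41-1$ disjoint groups of indices, each
with $40\le\sum u_j<41$. To each group we assign the vector that equals
$\sqrt{u_j}$ on the group and zero elsewhere. The orthogonal projection $Q$ onto
the span of these vectors satisfies $Q_{jj}\le u_j/40$. For $\epsilon>0$ set
\[
F:=\frac15\Big(U_\lambda-\frac2\rho U_{\lambda/\rho}\Big),\qquad A:=I+F,\qquad
B:=(2U_{\rho\lambda}+Q+\epsilon I)^{-1}.
\]

Since $0\preceq\rho^{-1}U_{\lambda/\rho}\preceq U_\lambda$, we have
$-U_\lambda/5\preceq F\preceq U_\lambda/5$. Thus $A$ is positive definite. Because
$F$ commutes with $U_\lambda$,
\[
A^{-1}=I-F+F^2(I+F)^{-1}\preceq I-F+U_\lambda/20 .
\]
It follows that $a_j\le1-F_{jj}+u_j/20$. Together with $1/A_{jj}\ge1-F_{jj}$, this
gives $\delta_j\le u_j/20$. Also
$b_j\le2m_j\ell_{\rho\lambda}(x_j)+u_j/40+\epsilon$. Hence
\begin{align*}
a_j+b_j+2\sqrt{b_j\delta_j}&\le a_j+\delta_j+2b_j\\
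&\le1-\frac{m_j}{20}\Big(\ell_\lambda-\frac8\rho\ell_{\lambda/\rho}
-80\ell_{\rho\lambda}\Big)(x_j)+2\epsilon .
\end{align*}
By Equation \ref{eq:balance}, this is less than $1$ when $\epsilon$ is small. We
obtain a partition with $F_{\sI\sI}\succ0$ and $B_{\sJ\sJ}\succ I$. The centers are
the points $x_j$ with $j\in\sI$.

\emph{Step 2: consequences of the partition.} Let $c\ne0$ be supported in $\sI$,
and put $v=E^*c$. The inequality $c^TFc>0$ reads
\[
2\langle(\rho T+\lambda I)^{-1}v,v\rangle
<\langle(T+\lambda I)^{-1}v,v\rangle .
\]
In particular $v\ne0$, so the selected kernel functions are linearly independent.
Normalize $\|v\|=1$. The right side is at most $1/\lambda$. By Jensen's inequality,
the left side is at least $2/(\rho\langle Tv,v\rangle+\lambda)$. This proves
Equation \ref{eq:inverse}.

If $f\in\sH_N^\perp$, then $Ef$ is supported in $\sJ$. Therefore
\[
|Ef|^2\le(Ef)^TB\,Ef\le(Ef)^T(2U_{\rho\lambda}+\epsilon I)^{-1}Ef
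\le\tfrac12|Ef|^2+\tfrac12\rho\lambda\|f\|^2 .
\]
The last step uses the identity $E^*h(EE^*)E=Th(T)$ for the function
$h(s)=(2s/(s+\rho\lambda)+\epsilon)^{-1}$, which satisfies
$sh(s)\le(s+\rho\lambda)/2$. This proves Equation \ref{eq:direct}.

A unit vector $c$ in the range of $Q$ satisfies
$c^TBc\le c^T(Q+\epsilon I)^{-1}c<1$, so it cannot be supported in $\sJ$. Every
group thus meets $\sI$, and $N\ge\calN(\lambda)/41-1$.

\emph{Step 3: general measures.} By compactness, Equation \ref{eq:balance} also
holds for some $\rho'\in(1,\rho)$. Partition $S$ into finitely many Borel sets of
diameter at most $r$. Move the mass of each set to a point of $\Gamma$ within
distance $r$ of it, and call the resulting measure $\mu_r$. As $r\to0$,
\[
\sup\{\|\knl_x-\knl_y\|:x\in S,\ \operatorname{dist}(x,y)\le2r\}\to0 ,
\]
so $T_{\mu_r}\to T_\mu$ in trace norm. The leverage functions converge uniformly,
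and the effective dimensions converge. For small $r$, the measure $\mu_r$ is
therefore $\rho'$-balanced at level $\lambda$, its effective dimension is at least
$\frac{41}{42}\calN(\lambda)$, and
\[
\|T_{\mu_r}-T_\mu\|\le\min\{\lambda/\rho'-\lambda/\rho,\ (\rho-\rho')\lambda\}.
\]
The centers selected for $\mu_r$ and $\rho'$ have all the required properties.
\end{proof}

\subsection{The Error of the Regressor in $\sH_N$}
\begin{theorem}\label{th:main}
Suppose that $\mu$ is $\rho$-balanced at level $\lambda$ and is supported in the
closure of the orbit of $\phi$. Choose centers on the orbit by Theorem
\ref{th:select}. Let $\nu$ be locally finite, and let $t>0$ satisfy
\begin{equation}\label{eq:time}
\|t^{-1}T_\phi(0,t)-T_\mu\|\le\lambda/(2\rho).
\end{equation}
Then Equation \ref{eq:new} holds for all $G\in\sH$ and $\gamma>0$. If
$G=\int\knl_x\,g(x)\,\mu(dx)$ with $g\in L^2(\mu)$, then also
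\begin{equation}\label{eq:smooth}
\|\hat g_N(t,\cdot)-G\|\le(1+2\rho)\sqrt{\rho\lambda}\,\|g\|_{L^2(\mu)}
+\frac{2\rho\gamma}{\lambda t}\|G\|.
\end{equation}
\end{theorem}
\begin{proof}
Equation \ref{eq:new} is trivial if $N=0$. Otherwise, Equations \ref{eq:inverse},
\ref{eq:direct} and \ref{eq:time} give
\[
a_t\ge\frac{\lambda t}{2\rho},\qquad
b_t\le\Big(\rho+\frac1{2\rho}\Big)\lambda t .
\]
Thus $b_t/a_t\le2\rho^2+1\le4\rho^2$, and Theorem \ref{th:basic} yields Equation
\ref{eq:new}. For the second claim we use Schaback's duality argument
\cite{schaback}. With $f=(I-\Pi_N)G$,
\[
\|f\|^2=\langle f,G\rangle=\int fg\,d\mu
\le\sqrt{\rho\lambda}\,\|f\|\,\|g\|_{L^2(\mu)} .
\]
Equation \ref{eq:smooth} now follows from the triangle inequality.
\end{proof}

\noindent\underline{Observations:}
\begin{enumerate}
\item Equation \ref{eq:time} holds for all large $t$ when $\mu$ is the occupation
measure. For an arbitrary trajectory and a fixed $t$, it holds trivially when $\mu$
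is the image of $t^{-1}\nu|_{[0,t]}$ under $\phi$.
\item When $\rho$ is bounded and $\lambda_N\asymp\lambda_{N+1}$, both rates have the
best possible order. No $N$-dimensional subspace has $\lim a_t/t>\lambda_N$, and the
second term in Theorem \ref{th:basic} is attained when $G$ is the lowest eigenvector
of $A$. Also, no $N$-dimensional subspace approximates all $G$ with
$\|g\|_{L^2(\mu)}\le1$ to better than the Kolmogorov width $\sqrt{\lambda_{N+1}}$.
\item The functions in Equation \ref{eq:smooth} are dense in
$\sH_S:=\overline{\operatorname{span}}\{\knl_x:x\in S\}$. Suppose that $\rho$ and
$\gamma$ are fixed, $\lambda\to0$, $\lambda t\to\infty$, and Equation \ref{eq:time}
holds. Then $\hat g_N(t,\cdot)\to G$ in $\sH$ for every $G\in\sH_S$.
\end{enumerate}

\subsection{Learning Theory, Sampling, and the Choice of Centers}
In learning theory, regression on a span of selected kernel functions is called the
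Nystr\"om method. Its analysis in \cite{rcr} takes the regularization to be at least
of the order of the residual, which here means $\gamma\gtrsim b_t$. In our problem
$\gamma$ is fixed while $b_t$ typically grows linearly, so that regime ends after a
finite time. Equation \ref{eq:inverse} supplies the stability afterwards.

The two inequalities in Theorem \ref{th:select} have been studied separately.
Dolbeault, Krieg and Ullrich \cite{dku} obtained sharp bounds of the type of
Equation \ref{eq:direct} for general kernels, and a constructive version appears in
\cite{cdku}. These results need no balance condition, but they do not provide
Equation \ref{eq:inverse}. Restricted invertibility theorems \cite{ss} give lower
bounds on a selected span without controlling its complement. Strong rank-revealing
factorizations \cite{ge} control both, with losses that grow with the size of the
matrix. The loss in Theorem \ref{th:select} depends only on $\rho$.

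For Sobolev kernels and quasi-uniform centers, direct inequalities \cite{nww} and
inverse inequalities \cite{wenzel,hrw} are known for the volume measure of a
Lipschitz domain or a smooth manifold. See also \cite{hnsw} for the least squares
projector on manifolds. In those cases a bounded factor already follows by inserting
the known inequalities into Theorem \ref{th:basic}. The examples below go beyond
them to singular measures, to strongly nonuniform measures, and to other kernels.

\section{Examples}
\subsection{Example: Sobolev Kernels over Irregular Sets}
Here $X$ is $\RR^d$ or a smooth, closed Riemannian manifold of dimension $d$. We
assume that $\sH=H^{\sigma+d/2}(X)$ with equivalent norms, where $\sigma>0$. This
covers the Mat\'ern kernels. Suppose that, for some $0<\alpha\le\beta$,
\begin{equation}\label{eq:dim}
c\Big(\frac Rr\Big)^\alpha\le\frac{\mu(B(x,R))}{\mu(B(x,r))}
\le C\Big(\frac Rr\Big)^\beta,\qquad x\in S,\quad0<r\le R\le1.
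\end{equation}
Ahlfors regular measures, for which $\mu(B(x,r))\asymp r^\alpha$, satisfy this
condition. So do many multifractal measures. One example in $\RR^3$ with $\alpha>2$
is the product of area on a square and a Bernoulli measure with unequal positive
weights on the middle-thirds Cantor set.

\begin{theorem}\label{th:sobolev}
Suppose that Equation \ref{eq:dim} holds and that $\sigma<1$ or $\alpha>d-1$. Then
there is one $\rho$ such that $\mu$ is $\rho$-balanced at all sufficiently small
levels. If $\mu$ is Ahlfors regular of dimension $\alpha$, then in Theorem
\ref{th:select} we have
$\lambda\asymp\lambda_N\asymp\lambda_{N+1}\asymp N^{-1-2\sigma/\alpha}$.
\end{theorem}
\begin{proof}
All estimates concern balls of radius at most a small fixed $r_0$. On a manifold
they are read in finitely many charts, after multiplying by fixed cutoff functions.
We may therefore work in $\RR^d$. Fix $x\in S$ and put $m(r):=\mu(B(x,r))$. The
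constants below do not depend on $x$.

We first claim that polynomials $p$ of degree at most $n$ satisfy
\begin{equation}\label{eq:remez}
\sup_{B(x,r)}p^2\le\frac{C_n}{m(r)}\int_{B(x,r)}p^2\,d\mu ,
\end{equation}
provided that $n=0$ or $\alpha>d-1$. For regular sets this is classical \cite{jw}.
The case $n=0$ is trivial. For the other case, restrict $\mu$ to $B(x,r)$ and
rescale it to a probability measure on the unit ball. For $y\in S\cap B(x,r)$ and
$\epsilon\le1/2$, Equation \ref{eq:dim} gives
\[
\mu(B(y,2\epsilon r))\le C\epsilon^\alpha m(2r)\le C'\epsilon^\alpha m(r).
\]
Thus the rescaled measures, and all their weak limits, give mass $O(\epsilon^\alpha)$
to balls of radius $\epsilon$. If Equation \ref{eq:remez} failed, compactness would
produce such a limit carried by the zero set of a nonzero polynomial. That set has
Hausdorff dimension at most $d-1<\alpha$, which contradicts the mass distribution
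principle.

Now take $n=\lfloor\sigma\rfloor$, and split the Fourier transform of $f\in\sH$ at
frequency $1/r$. By the Cauchy--Schwarz inequality, the high frequency part of $f$ is
bounded by $Cr^\sigma\|f\|$. The derivatives of order $n+1$ of the low frequency part
are bounded by $Cr^{\sigma-n-1}\|f\|$. Taylor's theorem gives a polynomial $p$ of
degree at most $n$ with $|f-p|\le Cr^\sigma\|f\|$ on $B(x,r)$. By Equation
\ref{eq:remez},
\[
|f(x)|\le Cm(r)^{-1/2}\|f\|_{L^2(\mu)}+Cr^\sigma\|f\| .
\]
On the other hand, a smooth bump of height one supported in $B(x,r)$ has squared norm
at most $Cr^{-2\sigma}$. Inserting these two facts in Equation \ref{eq:lev}, we find
for all $\lambda>0$ and $r\le r_0$ that
\begin{equation}\label{eq:twosided}
\frac{c}{m(r)+\lambda r^{-2\sigma}}\le\ell_\lambda(x)
\le C\Big(\frac1{m(r)}+\frac{r^{2\sigma}}\lambda\Big).
\end{equation}

For small $\lambda$, let $r$ be the smallest radius of the form $2^{-i}r_0$ with
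$m(r)r^{2\sigma}\ge\lambda$. Then $m(r)r^{2\sigma}\asymp\lambda$, and so
$\ell_\lambda(x)\asymp1/m(r)$. Since $m(r)\ge cr^\beta$, this radius tends to zero
with $\lambda$, uniformly in $x$. Let $L\ge1$ with $Lr\le r_0$. The upper bound in
Equation \ref{eq:twosided}, at the radii $Lr$ and $r/L$, gives
\[
\frac{\ell_{\rho\lambda}(x)}{\ell_\lambda(x)}
\le C\Big(L^{-\alpha}+\frac{L^{2\sigma}}\rho\Big),\qquad
\frac{\ell_{\lambda/\rho}(x)}{\rho\,\ell_\lambda(x)}
\le C\Big(\frac{L^\beta}\rho+L^{-2\sigma}\Big).
\]
Choose $L$ large and then $\rho$ large. Equation \ref{eq:balance} follows for all
sufficiently small $\lambda$.

In the Ahlfors regular case, $\ell_\lambda\asymp\lambda^{-\alpha/(\alpha+2\sigma)}$
on $S$, so $N\asymp\lambda^{-\alpha/(\alpha+2\sigma)}$. The inequalities
$\lambda_{N+1}/\rho\le\lambda\le\rho\lambda_N$ hold at every small level. By
monotonicity they give $\lambda_j\asymp j^{-1-2\sigma/\alpha}$, in agreement with
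\cite{triebel}.
\end{proof}

For an Ahlfors regular occupation measure as in Theorem \ref{th:sobolev}, Equation
\ref{eq:smooth} becomes
\[
\|\hat g_N(t,\cdot)-G\|\le CN^{-1/2-\sigma/\alpha}\|g\|_{L^2(\mu)}
+C\frac{\gamma N^{1+2\sigma/\alpha}}{t}\|G\| .
\]
Compare this with Equation \ref{eq:old}. By Equation \ref{eq:oldlower}, the long-time
limit of that bound, in the worst case over $\|g\|_{L^2(\mu)}\le1$, is at least
$cN^{1/2+\sigma/\alpha}$.

Theorem \ref{th:select} is an existence statement. In the following case the centers
are explicit. Algorithm 1 of \cite{powell} produces them when the orbit lies in $S$
and its samples are $h$-dense in $S$.

\begin{theorem}\label{th:nets}
Let $X=\RR^d$, and let $\mu$ be Ahlfors regular of dimension $\alpha>d-1$. Suppose
that the centers lie in $S$, are $h$-separated, and come within $2h$ of every point
of $S$. For small $h$, Equations \ref{eq:inverse} and \ref{eq:direct} hold with
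$\lambda=h^{\alpha+2\sigma}$ and with $\rho$ independent of $h$ and of the centers.
The conclusions of Theorem \ref{th:main} then hold as well.
\end{theorem}
\begin{proof}
We adapt the local polynomial method used on domains \cite{nww}. Let $|f|_B$ be the
Sobolev--Slobodeckij seminorm of order $\sigma+d/2$ on a ball $B$ of radius $r$. The
Bramble--Hilbert lemma \cite{ds}, the Sobolev embedding and scaling give a polynomial
$p$ of degree less than $\sigma+d/2$ with $\sup_B|f-p|\le Cr^\sigma|f|_B$. For balls
with bounded overlap, $\sum_B|f|_B^2\le C\|f\|^2$.

A function $v\in\sH_N$ is the interpolant of its own values with the smallest norm.
We compare it with a sum of disjoint bumps of radius $h/2$, whose norm is estimated
by interpolation between integer orders. This gives
$\|v\|^2\le Ch^{-2\sigma}\sum_iv(\xi_i)^2$. Now apply the polynomial approximation and
Equation \ref{eq:remez} on the disjoint balls $B(\xi_i,\epsilon h)$, with
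$\epsilon<1/2$. We obtain
\[
\|v\|^2\le C\epsilon^{-\alpha}h^{-\alpha-2\sigma}\|v\|_{L^2(\mu)}^2
+C\epsilon^{2\sigma}\|v\|^2 .
\]
A small fixed $\epsilon$ yields Equation \ref{eq:inverse}.

Next let $f\in\sH_N^\perp$. Take $B=B(\xi_i,2Lh)$ with $L\ge2$, let $p$ be the
polynomial above, and put $e:=\sup_B|f-p|$. Each point of $S\cap B(\xi_i,Lh)$ is
within $2h$ of a center in $B$, and $|p|\le e$ at that center. Equation
\ref{eq:remez} and the equivalence of norms on polynomials give
\[
\sup_B|p|\le C\sup_{S\cap B(\xi_i,Lh)}|p|
\le C\big(e+2h\sup_B|\nabla p|\big)\le Ce+\frac{C'}L\sup_B|p| .
\]
For a large fixed $L$ we conclude that $\sup_B|f|\le Ch^\sigma|f|_B$. These balls
cover $S$, have bounded overlap, and have mass $O(h^\alpha)$. Summing over them gives
Equation \ref{eq:direct}. The proof of Theorem \ref{th:main} uses no other property
of the centers.
\end{proof}

\subsection{Example: Periodic Kernels}\label{sec:periodic}
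Let $X=\RR^d/\ZZ^d$ and $\knl(x,y)=\sum_n\kappa_ne^{2\pi in\cdot(x-y)}$, with
$\kappa_n=\kappa_{-n}>0$. Suppose that $\mu$ has a density between two positive
constants, as it does for an irrational linear flow. Equation \ref{eq:lev} gives
$\ell_\lambda(x)\asymp\sum_n\kappa_n/(\kappa_n+\lambda)$.

Assume that the decreasing rearrangement of the $\kappa_n$ is comparable to
$j^{-p}\log^r(j+1)$ with $p>1$. This includes the Sobolev spaces of dominating mixed
smoothness. Then $\ell_\lambda\asymp\lambda^{-1/p}|\log\lambda|^{r/p}$. For fixed
$\rho$ and small $\lambda$, the ratio of the right side of Equation \ref{eq:balance}
to its left side is at most $C(\rho^{1/p-1}+\rho^{-1/p})$. One value of $\rho$
therefore serves at all small levels.

The conclusion fails at the endpoint $p=1$, even for a periodic trajectory, along
which every $\sH_N$ is PE.

\begin{theorem}\label{th:lower}
Let $X=\RR/\ZZ$, $\phi(t)=t$, and $\kappa_n=1/((|n|+2)\log^2(|n|+2))$. There is $c>0$
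such that, for any $N\ge2$ distinct centers, some $G$ with $\|G\|=1$ satisfies
\[
\lim_{t\to\infty}\|\hat g_N(t,\cdot)-\Pi_NG\|\ge c\sqrt{\log N}-1 .
\]
\end{theorem}
\begin{proof}
As $t\to\infty$, the estimate tends to $PG$, where $P$ is the $L^2$-orthogonal
projection onto $\sH_N$. It suffices to show that $P$ has norm at least
$c\sqrt{\log N}$ on $\sH$.

Let $q\le1/N$ be the smallest distance between two centers, attained by $\xi$ and
$\xi'$. Put $M=\lceil2/q\rceil$. By the Montgomery--Vaughan inequality \cite{mv}, the
sum of $|\sum_jc_je^{-2\pi in\xi_j}|^2$ over any $M$ consecutive integers $n$ differs
from $M\sum c_j^2$ by at most $q^{-1}\sum c_j^2\le\frac M2\sum c_j^2$. Let $Q$ be the
Fourier projection onto $|n|\le M$. Since $\kappa_{lM}\le2\kappa_M/l$ for $l\ge1$,
summation over blocks of length $M$ shows that $v=\sum c_j\knl_{\xi_j}$ satisfies
\[
\|Qv\|_{L^2}^2\ge\tfrac12M\kappa_M^2\sum c_j^2,\qquad
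\|(I-Q)v\|_{L^2}^2\le CM\kappa_M^2\sum c_j^2 .
\]
Hence $PQ$ is invertible on $\sH_N$, and its inverse has $L^2$ norm at most an
absolute constant.

Take $v=\knl_\xi-\knl_{\xi'}$, and let $u\in\sH_N$ solve $PQu=P(I-Q)v$. Then
$G:=Q(v+u)$ satisfies $PG=v$. We have
\[
\|Qu\|^2\le\frac{\|u\|_{L^2}^2}{\kappa_M}\le CM\kappa_M,\qquad
\|Qv\|^2\le\sum_{|n|\le M}\kappa_n(2\pi nq)^2\le CM\kappa_M .
\]
Thus $\|G\|^2\le C/\log^2(M+2)$. The lower bound on each block gives
$\|v\|^2\ge\sum_{l\ge1}M\kappa_{lM}\ge1/\log(M+2)$. The claim follows because
$M\ge N$.
\end{proof}

\subsection{Example: The Lorenz System and General Flows}
At the classical parameters, the Lorenz attractor contains the equilibrium at the
origin. It is the support of a measure $\mu$ that is the occupation measure for a set
of initial conditions of positive volume \cite{tucker}. Along these trajectories no
subspace $\sV$ with $\dim\sV\ge2$ is PE. Indeed, some unit vector $v\in\sV$ vanishes
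at the origin. There are times $t_i$ with $\phi(t_i)\to0$, and continuous dependence
on initial data gives $\int_{t_i}^{t_i+\Delta}v(\phi(\tau))^2\,d\tau\to0$ for each
fixed $\Delta$.

Theorems \ref{th:basic} and \ref{th:main} do apply to these trajectories, but we do
not know whether $\rho$ stays bounded as $\lambda\to0$. We can enforce a bound by
using the freedom to choose $\nu$. For a weight $0\le w\le1$, put
\[
D_w(\lambda):=\log\det(I+T_{w\mu}/\lambda),
\]
and let $D$ denote this function for $w\equiv1$. Up to a factor of two, $D_w$ is the
information gain of the weighted data. The numbers $\lambda_j$ remain the eigenvalues
of the unweighted operator $T_\mu$.

\begin{theorem}\label{th:flows}
Let $\sH=H^{\sigma+d/2}(\RR^d)$ with $\sigma>0$, and let $0<\epsilon<1$. There is
$\rho=\rho(d,\sigma,\epsilon)$ with the following property. Let $\phi$ be a bounded
trajectory of a $C^1$ vector field, with an occupation measure $\mu$ whose support
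does not consist only of equilibria. Then for infinitely many $N$ there are $N$
centers on the orbit, a level $\lambda\ge\rho^{-100}\lambda_N$, and a continuous
$w:\RR^d\to[0,1]$ such that:
\begin{enumerate}
\item with $\nu(d\tau)=w(\phi(\tau))\,d\tau$, Equation \ref{eq:new} holds for all
large $t$, all $G\in\sH$ and all $\gamma>0$;
\item $D_w(\lambda)\ge(1-\epsilon)D(\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the eigenvalues lie between two powers.} Put
$\eta=\min\{\sigma,1/2\}$. The Sobolev embedding gives
$\|\knl_x-\knl_y\|\le C|x-y|^\eta$. Cover $S$ by $n$ balls of radius $Cn^{-1/d}$, and
let $\Pi$ project onto the span of the kernel functions at their midpoints. Then
\[
n\lambda_{2n}\le\sum_{j>n}\lambda_j\le\int\|(I-\Pi)\knl_x\|^2\,\mu(dx)
\le Cn^{-2\eta/d}.
\]
Thus $\lambda_j\le Cj^{-p}$ with $p=1+2\eta/d$.

The measure $\mu$ is invariant under the flow. Fix a small neighborhood of a point of
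$S$ that is not an equilibrium. For small $r$, it contains a ball of radius $r$ with
mass at least $cr^d$. Over a short fixed time the flow is $2$-Lipschitz there, and it
moves points in a fixed direction at a speed bounded below. Transporting the ball
therefore gives $n\asymp1/r$ balls of radius $2r$, each of mass at least $cr^d$, whose
midpoints are $8r$-separated. Take disjointly supported bumps $f_i$ that equal one on
these balls and satisfy $\|f_i\|^2\le Cr^{-2\sigma}$. For $f=\sum c_if_i$,
\[
\|f\|_{L^2(\mu)}^2\ge cr^d\sum c_i^2,\qquad\|f\|^2\le Cnr^{-2\sigma}\sum c_i^2 .
\]
Hence $\lambda_j\ge cj^{-p'}$ with $p'=d+2\sigma+1$. For small $\lambda$ we conclude
that
\begin{equation}\label{eq:D}
c\lambda^{-1/p'}\le D(\lambda)\le C\lambda^{-1/p}.
\end{equation}

\emph{Step 2: choice of the level.} We use an elementary form of P\'olya's peak
argument. Fix $0<a<1/p'$ and $1/p<b<1$, so that $a<b$. Choose $\rho$ with
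$10\rho^{b-1}+100\rho^{-a}\le\epsilon/2$. By Equation \ref{eq:D}, the ratios
$R_i:=D(\rho^{-i-1})/D(\rho^{-i})$ are at least $\rho^a$ infinitely often, and at most
$\rho^b$ infinitely often. Start at an index of the first kind, and let $i$ be the next
index of the second kind. Then $R_{i-1}\ge\rho^a$ and $R_i\le\rho^b$. This gives
arbitrarily small levels $\lambda=\rho^{-i}$ with
\[
D(\rho\lambda)\le\rho^{-a}D(\lambda),\qquad D(\lambda/\rho)\le\rho^bD(\lambda).
\]

\emph{Step 3: choice of the weight.} As in optimal design \cite{kw}, we derive a
pointwise inequality by maximizing a determinant. Set
\[
\Psi(w):=D_w(\lambda)-\frac{10}\rho D_w(\lambda/\rho)-100D_w(\rho\lambda).
\]
The set $\{0\le w\le1\}\subset L^\infty(\mu)$ is weak-$*$ compact. On this set
$w\mapsto T_{w\mu}$ is continuous into the trace class, because
$x\mapsto\knl_x\otimes\knl_x$ is a uniform limit of simple functions on $S$. So $\Psi$
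has a maximizer $w$. By Step 2,
\[
D_w(\lambda)\ge\Psi(w)\ge\Psi(1)\ge(1-\epsilon/2)D(\lambda)>0 .
\]
Let $\ell^w$ and $\calN^w$ be the leverage function and effective dimension of
$w\mu$. For a Borel set $Z$, differentiating $\Psi((1-\theta1_Z)w)$ at $\theta=0^+$
gives
\[
\int_Z\Big(\ell^w_\lambda-\frac{10}\rho\ell^w_{\lambda/\rho}
-100\ell^w_{\rho\lambda}\Big)w\,d\mu\ge0 .
\]
The expression in parentheses is continuous, so it is nonnegative on the support of
$w\mu$. Thus $w\mu$ is $\rho$-balanced at level $\lambda$. We select centers on the
orbit for this measure by Theorem \ref{th:select}.

\emph{Step 4: conclusion.} We have
\[
\tfrac12D(\lambda)\le\Psi(w)\le D_w(\lambda)-D_w(\rho\lambda)
=\int_\lambda^{\rho\lambda}\calN^w(s)\frac{ds}s\le\calN^w(\lambda)\log\rho .
\]
For small $\lambda$ it follows that $N\ge D(\lambda)/(100\log\rho)$, which tends to
infinity. Since $N\log(1+\lambda_N/\lambda)\le D(\lambda)$, we also get
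$\lambda_N\le\rho^{100}\lambda$.

Finally, choose a continuous $\tilde w$ with values in $[0,1]$ that is so close to $w$
in $L^1(\mu)$ that $\|T_{\tilde w\mu}-T_{w\mu}\|\le\lambda/(4\rho)$ and
$D_{\tilde w}(\lambda)\ge(1-\epsilon)D(\lambda)$. With the weight $\tilde w$ in $\nu$,
Equation \ref{eq:time} holds for the measure $w\mu$ at all large times. Theorem
\ref{th:main} completes the proof.
\end{proof}

\noindent\underline{Observations:}
\begin{enumerate}
\item No weight $w\le1$ and no $N$-dimensional subspace can give
$\limsup a_t/t>\lambda_N$. The decay in time in Theorem \ref{th:flows} is therefore
optimal up to a constant that does not depend on $N$ or on the flow.
\item Theorem \ref{th:flows} bounds the distance to $\Pi_NG$, as Equation
\ref{eq:old} does. It does not assert that the centers become dense in $S$, since the
weight may vanish on part of $S$.
\end{enumerate}

\section{Conclusions}
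The factor in the error bound of \cite{powell}, which grows at least linearly with the
number of centers, can be replaced by $2\rho$ without a PE condition. We have shown that
$\rho$ is bounded for Sobolev kernels over a class of irregular sets, for periodic
kernels with power-type spectra, and, after weighting, along a sequence of levels for
general flows. The numerical constants have not been optimized. Two questions remain
open here. One is to compute the centers efficiently outside the setting of Theorem
\ref{th:nets}. The other is whether the unweighted Lorenz measure is balanced uniformly
in the level.

\section{Appendix}
\subsection{Background on Real Stable Polynomials}
A real polynomial is \emph{real stable} if it does not vanish when all its variables
have positive imaginary part. It is \emph{multiaffine} if it has degree at most one in
each variable. We use four known facts.
\begin{enumerate}
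\item[(F1)] If $M$ is real symmetric and the $M_i$ are real positive semidefinite, then
$\det(M+\sum z_iM_i)$ is real stable or zero \cite{wagner,mss2}.
\item[(F2)] Taking products, differentiating in a direction with nonnegative entries,
and substituting a real number for a variable all preserve real stability, unless the
result is zero \cite{wagner}.
\item[(F3)] A multiaffine real stable $p$ satisfies
$\partial_xp\,\partial_yp\ge p\,\partial_x\partial_yp$ at every real point, for any two
of its variables \cite[Theorem 5.6]{branden}.
\item[(F4)] Let $q_0,q_1$ be monic of equal degree, and suppose that all their convex
combinations have only real roots. Then the largest root of any such combination is at
least the smaller of the largest roots of $q_0$ and $q_1$ \cite[Section 4]{mss1}.
\end{enumerate}

\subsection{A Partition Theorem for Two Matrices}
The proof below follows the method of interlacing families and barriers of Marcus,
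Spielman and Srivastava \cite{mss1,mss2}. Sums of products of complementary minors were
used for paving in \cite{lr,rs}, and sharper barrier steps for partitions into two sets
appear in \cite{bcms,lr}. What we add is a set of auxiliary variables that puts
$\delta_j$, in place of $a_j$, under the square root in the hypothesis. This is
essential in Theorem \ref{th:select}, where $a_j$ is close to one and $b_j$, $\delta_j$
and $1-a_j$ all scale with the mass $m_j$.

\begin{theorem}\label{th:partition}
Let $A,B$ be real positive definite $n\times n$ matrices, and define $a_j,b_j,\delta_j$
by Equation \ref{eq:abd}. Suppose that $a_j+b_j+2\sqrt{b_j\delta_j}<1$ for all $j$. Then
there is a partition $\{1,\dots,n\}=\sI\cup\sJ$, with either part allowed to be empty,
such that $A_{\sI\sI}\succ I$ and $B_{\sJ\sJ}\succ I$.
\end{theorem}
\begin{proof}
The numbers $\theta_j:=(1-a_j+b_j)/2$ lie in $(0,1)$ and satisfy
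\begin{equation}\label{eq:theta}
\theta_j-b_j>\sqrt{b_j\delta_j},\qquad1-\theta_j-a_j>\sqrt{b_j\delta_j}.
\end{equation}
Let $D_x$ and $D_y$ be the diagonal matrices with variable entries $x_j$ and $y_j$.
Define
\begin{align*}
\calL_jp&:=\big(\theta_j\partial_{x_j}p+(1-\theta_j)\partial_{y_j}p\big)
\big|_{x_j=y_j=-1},\\
q(s)&:=\calL_n\cdots\calL_1\big[\det(A+sI+D_x)\det(B+sI+D_y)\big].
\end{align*}

\emph{Step 1: reduction to $q(0)>0$.} For any $\theta\in[0,1]^n$, the polynomial $q$ is
a convex combination of the monic polynomials of degree $n$
\[
q_\sI(s):=\det(A_{\sI\sI}+(s-1)I)\det(B_{\sJ\sJ}+(s-1)I).
\]
It has only real roots by (F1) and (F2), and it is affine in each $\theta_j$. By (F4) we
can move the $\theta_j$ to $\{0,1\}$, one at a time, without increasing the largest root.
If $q>0$ on $[0,\infty)$ for our choice of $\theta$, then some $q_\sI$ has only negative
roots, which is the conclusion of the theorem.

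Replacing $A,B$ by $A+sI,B+sI$ with $s\ge0$ does not increase $a_j$, $b_j$ or
$\delta_j$. For $\delta_j$ this holds because its derivative in $s$ is
$(A_{jj}+s)^{-2}-((A+sI)^{-2})_{jj}$, which is nonpositive by Jensen's inequality.
Equation \ref{eq:theta} is thus preserved. It suffices to prove that Equation
\ref{eq:theta} implies $q(0)>0$.

\emph{Step 2: auxiliary variables.} Let $e_j$ be the coordinate vectors, and put
$v_j:=e_j-Ae_j/A_{jj}$. Set
\[
p_0:=\det\Big(A+D_x+\sum_iz_iv_iv_i^T\Big)\det(B+D_y),\qquad p_j:=\calL_jp_{j-1}.
\]
These polynomials are multiaffine, and each is real stable or zero. Also $q(0)=p_n(0)$.

When $x_j=0$, the matrix $M=A+D_x$ satisfies $Me_j=Ae_j$. If $M$ is invertible, it
follows that $v_j^TM^{-1}v_j=(M^{-1})_{jj}-1/A_{jj}$. This gives the polynomial identity
\begin{equation}\label{eq:aux}
\partial_{z_j}p=\partial_{x_j}p-p/A_{jj}\qquad\text{on }\{z=0,\ x_j=0\}
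\end{equation}
for $p=p_0$. The identity also holds for $p=p_{j-1}$, because
$\calL_1,\dots,\calL_{j-1}$ are linear and act on other variables.

We prove by induction on $j$ that $p_j$ has nonnegative coefficients, that $p_j(0)>0$,
and that
\begin{equation}\label{eq:barrier}
\partial_{x_i}p_j(0)\le a_ip_j(0),\qquad\partial_{y_i}p_j(0)\le b_ip_j(0)
\qquad\text{for }i>j.
\end{equation}
A multiaffine polynomial that is positive on the nonnegative orthant has nonnegative
coefficients. To see this, let the variables of one monomial tend to infinity and set the
others to zero. The claims therefore hold for $p_0$, with equality in Equation
\ref{eq:barrier}.

Assume them for $p_{j-1}$. Write $x=x_j$, $y=y_j$, and
\[
p:=p_{j-1}/p_{j-1}(0)=P_0+P_1x+P_2y+P_{12}xy,
\]
where the coefficients are polynomials in the other variables. Put $a=P_1(0)\le a_j$,
$b=P_2(0)\le b_j$ and $c=P_{12}(0)$. By Equation \ref{eq:aux}, the coefficients of $z_j$
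and $z_jy$ in $p$ are $a-1/A_{jj}$ and $c-b/A_{jj}$. Both are nonnegative. Hence $a>0$
and
\begin{equation}\label{eq:cov}
ab-c\le b\,(a-1/A_{jj})\le b_j\delta_j .
\end{equation}

\emph{Step 3: positivity.} On the nonnegative orthant we have $P_0\ge1$. By (F3), the
ratios $P_1/P_0$ and $P_2/P_0$ are nonincreasing there in every variable, and
$P_0P_{12}\le P_1P_2$. Thus $P_{12}\le bP_1$ and $P_{12}\le aP_2$. Since $a,b<1$,
\[
\calL_jp=\theta_j(P_1-P_{12})+(1-\theta_j)(P_2-P_{12})\ge\theta_j(1-b)a>0
\]
on that orthant. So $p_j$ has nonnegative coefficients and $p_j(0)>0$.

\emph{Step 4: the barriers do not increase.} Let $w$ be one of the variables $x_i,y_i$
with $i>j$. Set all variables except $x,y,w$ to zero, and write $p=f+wg$, where
$f=1+ax+by+cxy$. Put
\[
R:=g(0,0)f-g=R_1x+R_2y+R_{12}xy .
\]
Fact (F3) for the pair $(x,w)$ says that $f\,\partial_xR-R\,\partial_xf\ge0$. That is,
\[
R_1+(R_{12}+bR_1-aR_2)\,y+(bR_{12}-cR_2)\,y^2\ge0\qquad\text{for all }y\in\RR .
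\]
Thus $R_1\ge0$, and by symmetry $R_2\ge0$. The discriminant of this quadratic is
nonpositive, which rearranges to
\[
(R_{12}-bR_1-aR_2)^2\le4(ab-c)R_1R_2 .
\]
Using Equations \ref{eq:cov} and \ref{eq:theta}, we find
\begin{align*}
\calL_jR&=\theta_jR_1+(1-\theta_j)R_2-R_{12}\\
&\ge(\theta_j-b)R_1+(1-\theta_j-a)R_2-2\sqrt{b_j\delta_jR_1R_2}\\
&\ge\sqrt{b_j\delta_j}\,\big(\sqrt{R_1}-\sqrt{R_2}\big)^2\ge0 .
\end{align*}
Therefore $\calL_jg\le g(0,0)\calL_jf$. Since $\calL_jf>0$ by Step 3, this says that
\[
\frac{\partial_wp_j(0)}{p_j(0)}\le\frac{\partial_wp_{j-1}(0)}{p_{j-1}(0)} .
\]
Equation \ref{eq:barrier} follows, and the induction is complete. In particular
$q(0)=p_n(0)>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bcms} M. Bownik, P. Casazza, A. Marcus, D. Speegle. Improved bounds in Weaver
and Feichtinger conjectures. J. Reine Angew. Math. 749 (2019).
\bibitem{branden} P. Br\"and\'en. Polynomials with the half-plane property and matroid
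theory. Adv. Math. 216 (2007).
\bibitem{cdku} A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive
discretization and approximation in reproducing kernel Hilbert spaces.
arXiv:2602.18719.
\bibitem{dku} M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling
numbers in $L_2$. Appl. Comput. Harmon. Anal. 63 (2023).
\bibitem{ds} T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev
spaces. Math. Comp. 34 (1980).
\bibitem{ge} M. Gu, S. Eisenstat. Efficient algorithms for computing a strong
rank-revealing QR factorization. SIAM J. Sci. Comput. 17 (1996).
\bibitem{guo} J. Guo, S. T. Paruchuri, A. Kurdila. Partial persistence of excitation in
RKHS embedded adaptive estimation. arXiv:2002.07963.
\bibitem{hnsw} T. Hangelbroek, F. Narcowich, X. Sun, J. Ward. Kernel approximation on
manifolds II: the $L_\infty$-norm of the $L_2$-projector. arXiv:1005.2424.
\bibitem{hrw} T. Hangelbroek, C. Rieger, G. Wright. Kernel approximation beyond the
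native space -- with applications to approximation on manifolds. arXiv:2606.28564.
\bibitem{jw} A. Jonsson, H. Wallin. Function Spaces on Subsets of $\RR^n$. Harwood
(1984).
\bibitem{kvr} O. Kachaiev, S. Villa, L. Rosasco. Learning ergodic dynamical systems from
a finite trajectory. arXiv:2607.22399.
\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad.
J. Math. 12 (1960).
\bibitem{lr} J. Leake, M. Ravichandran. Mixed determinants and the Kadison--Singer
problem. arXiv:1609.04195.
\bibitem{mss1} A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite
Ramanujan graphs of all degrees. Ann. of Math. 182 (2015).
\bibitem{mss2} A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed
characteristic polynomials and the Kadison--Singer problem. Ann. of Math. 182 (2015).
\bibitem{mv} H. Montgomery, R. Vaughan. Hilbert's inequality. J. London Math. Soc. (2) 8
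(1974).
\bibitem{nww} F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with
scattered zeros, with applications to radial basis function surface fitting. Math. Comp.
74 (2005).
\bibitem{pbv} E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density
using regularized Christoffel functions. NeurIPS (2018).
\bibitem{pv} R. Plato, G. Vainikko. On the regularization of projection methods for
solving ill-posed problems. Numer. Math. 57 (1990).
\bibitem{powell} N. Powell, J. Guo, S. T. Paruchuri, J. Burns, B. Estes, A. Kurdila.
Kernel methods for regression in continuous time over subsets and manifolds.
arXiv:2209.03804.
\bibitem{rs} M. Ravichandran, N. Srivastava. Asymptotically optimal multi-paving.
arXiv:1706.03737.
\bibitem{rcr} A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nystr\"om computational
regularization. arXiv:1507.04717.
\bibitem{schaback} R. Schaback. Improved error bounds for scattered data interpolation
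by radial basis functions. Math. Comp. 68 (1999).
\bibitem{ss} D. Spielman, N. Srivastava. An elementary proof of the restricted
invertibility theorem. Israel J. Math. 190 (2012).
\bibitem{triebel} H. Triebel. Fractals and Spectra. Birkh\"auser (1997).
\bibitem{tucker} W. Tucker. A rigorous ODE solver and Smale's 14th problem. Found.
Comput. Math. 2 (2002).
\bibitem{wagner} D. Wagner. Multivariate stable polynomials: theory and applications.
Bull. Amer. Math. Soc. 48 (2011).
\bibitem{wenzel} T. Wenzel. Sharp inverse statements for kernel approximation:
superconvergence and saturation. arXiv:2601.01808.
\end{thebibliography}
\end{document}
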